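# Deterministic Streaming Algorithms for Order-Invariant Problems Made Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter-based summaries such as Misra–Gries and SpaceSaving have been made differentially private one at a time, by tracing how a single update spreads through their states. We show that a single wrapper privatizes every deterministic one-pass algorithm whose guarantee holds for all arrival orders. The algorithm need not be linear, mergeable or tunable in accuracy, and the statistic need not have low sensitivity.

Suppose the algorithm keeps $S$ bits and answers $d$ real-valued queries on streams of at most $T$ updates. Our wrapper makes one pass and is $\varepsilon$-differentially private. With probability $1-\beta$, every released answer lies between two answers that the algorithm gives on reorderings of the input with at most $R$ updates removed. When $S$, $1/\varepsilon$ and $\log(d/\beta)$ are $T^{o(1)}$, both $R$ and the memory (in words) are $T^{o(1)}$. Thus the algorithm's own error is inherited without a factor of $1/\varepsilon$. The running time is exponential in a polynomial of $S$, $1/\varepsilon$ and $\log(Td/\beta)$.

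The wrapper works by delaying updates, and we prove that reordering cannot be avoided. For some algorithm with $O(\log T)$ bits, the same guarantee without reordering forces either $R$ or the memory to be $T^{\Omega(1)}$.

## 1 Introduction

A deterministic stream summary is usually sensitive to the order of its input, even when the statistic it estimates is not. One extra update can change an eviction, which changes later evictions, until the runs on two neighboring streams have little in common. This is the main obstacle to releasing such a summary under differential privacy (DP).

Lebeda and Tětek [2] showed that the obstacle does not arise for Misra–Gries, because the difference between two neighboring runs always takes one of a few forms. Holland [1] proved a similar statement for SpaceSaving, with a suitable tie-breaking rule. Holland also proposed a generic wrapper for frequency oracles with a known *error envelope*, but those oracles must already be private.

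This leaves the question of whether the two classical algorithms are special. Can any deterministic summary be released privately, in small memory, with essentially its own error envelope?

Existing generic transformations [3, 4] do not settle this. They add noise proportional to the algorithm's error divided by $\varepsilon$. To recover the original accuracy, they need an algorithm whose error can be tuned down, and a statistic whose sensitivity is controlled. We give a positive answer that needs neither, at subpolynomial overhead.

### 1.1 Our contributions

Consider a deterministic algorithm with $S$ bits of state and $d$ queries, and a public bound $T$ on the stream length. For $\varepsilon\le 1$ and failure probability $\beta$, put

$$\Lambda=\frac{S+\log(Td/\beta)}{\varepsilon}.$$

- **A universal wrapper (Theorems 1 and 2).** For each integer $1\le D\le\log T$, we give a one-pass $\varepsilon$-DP algorithm that uses $T^{1/D}\Lambda^{O(D)}$ words. With probability $1-\beta$, all $d$ released answers lie within the range of the original algorithm's answers on reorderings of the input that omit at most $R=\Lambda^{O(D)}$ updates. For $\Lambda\le T$, the best choice of $D$ bounds both $R$ and the memory by $2^{O(\sqrt{\log T\log\Lambda})}$.

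- **Error envelopes are inherited (Corollary 1).** For order-invariant statistics of sensitivity one, the approximation ratio is unchanged. A purely additive error $\alpha$ becomes $\alpha+R$, for all queries at once.

- **Reordering is necessary (Theorem 3).** If updates may be omitted but not reordered, no wrapper achieves this guarantee with subpolynomial memory and subpolynomial $R$. This holds even for one-bit answers and approximate DP.

The wrapper is an existence result about memory: it takes $2^{\Lambda^{O(1)}}$ time. It does not cover randomized algorithms that are correct only on streams chosen independently of their coins. For SpaceSaving and Misra–Gries themselves, the tailored mechanisms [1, 2] remain much better.

### 1.2 Algorithm overview

The analyses in [1, 2] show that neighboring runs stay *close*. We instead control the input so that neighboring runs reach *the same state* with high probability.

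Updates are grouped into packets and collected in a buffer. When the buffer is full, we feed most of its packets to the algorithm and hold back a few. Our main lemma chooses the held packets at random so that the new state hardly depends on any one packet. The number held is polynomial in $S$ and does not depend on the buffer size.

The difference between the two runs now lies entirely among the held packets. We concatenate those into one packet and pass it to a second, slower buffer, where the same lemma applies. After $D$ levels a single packet remains, and we discard it.

This gives stability in total variation. To obtain pure DP, we run independent copies and aggregate their final states with the exponential mechanism.

### 1.3 Paper Outline

Section 2 fixes the model and Section 3 reviews prior methods. Section 4 presents the wrapper, and Section 5 proves the lower bound. Appendix A credits the techniques we build on. Appendix B contains one deferred proof.

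## 2 Preliminaries

Logarithms are base 2 unless written $\ln$. A stream is a sequence of at most $T\ge4$ updates from a finite universe $\mathcal U$. A word has $\lceil\log(|\mathcal U|+1)\rceil$ bits.

### 2.1 Privacy

Two streams are *neighbors* if one is obtained from the other by deleting one update.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$$
for all neighbors $X,X'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

As in [1], there is one release, at the end of the stream. We write $\mathrm{TV}$ for total variation distance and use the standard inequality

$$\mathrm{TV}(P,P')^2\le 1-\Big(\sum_q\sqrt{P(q)P'(q)}\Big)^2\le-2\ln\sum_q\sqrt{P(q)P'(q)}.\tag{1}$$

### 2.2 Deterministic Summaries

A *summary* $\mathcal A$ consists of a state space $Q=\{0,1\}^S$ with $S\ge1$, an initial state, a transition function $Q\times\mathcal U\to Q$, and answers $a(q,j)\in\mathbb R$ for queries $j\in[d]$. Let $a_j(Y)$ be the answer to query $j$ after reading $Y$.

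Our memory bounds exclude the scratch space needed to evaluate one transition or to compare two answers. Our time bounds count each such operation as one step.

**Definition 2.** An *$R$-trim* of $X$ is a stream obtained by deleting at most $R$ updates from $X$ and ordering the rest arbitrarily. Define

$$I_j^R(X)=\Big[\min_Y a_j(Y),\ \max_Y a_j(Y)\Big],$$

where $Y$ ranges over the $R$-trims of $X$.

Our goal is to release a value in $I_j^R(X)$ for every $j$. A statistic is *order-invariant* if it depends only on the multiset of updates. The state and the answers of a summary for such a statistic may still depend on the order.

## 3 Prior Methods

### 3.1 Counter Methods

Chan et al. [5] released Misra–Gries with noise that grows linearly in the number of counters. Lebeda and Tětek [2] removed this dependence, and Holland [1] obtained comparable noise for SpaceSaving. Both later proofs enumerate the possible differences between neighboring runs, so each is specific to its update rule.

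### 3.2 Generic Transformations

Blocki et al. [3] and Tětek [4] privatize approximation algorithms by adding noise at the scale of the approximation error divided by $\varepsilon$. Gogate et al. [6] give a continual-release transformation for monotone statistics, which also relies on tunable accuracy. These transformations are efficient and allow randomized algorithms. They are preferable to ours for a single low-sensitivity statistic whose error can be reduced cheaply.

Other general results assume structure. Kaplan and Stemmer [7] sanitize streams for counting queries. Dickens et al. [8] treat hash-based cardinality estimators whose state is order-invariant.

The closest guarantee to ours is offline. Linder et al. [9] privately evaluate an arbitrary real-valued function, returning a value within its range on large subsets of the data. Their algorithms need access to those subsets, which a streaming algorithm cannot retain.

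## 4 Differentially Private Deterministic Summaries

Fix an integer $n\ge1$, which controls the stability, and set

$$\theta=S+\lceil\ln(16n)\rceil,\qquad J=8(S+1)n^2,\qquad m=2\theta J,\qquad t=2\theta^2n^2,\qquad \kappa=\theta/t.$$

Note that $\kappa\le1/2$.

### 4.1 One Buffer on Neighboring Streams

Suppose $\mathcal A$ is in some state and a buffer contains $B$ *packets*, each a possibly empty sequence of updates. For $H\subseteq[B]$, let $g(H)\in Q$ be the state reached by holding back the packets in $H$ and feeding the others in order.

If packet $i$ is replaced by any other packet, the resulting function $g'$ satisfies

$$g(H)=g'(H)\quad\text{whenever } i\in H.\tag{2}$$

We use no other property of $g$ and $g'$. For $Z\subseteq[B]$, define

$$\mathrm{Reach}_g(Z)=\{g(H): Z\subseteq H\subseteq[B],\ |H|\le m\}.$$

This set shrinks as $Z$ grows. By (2), $\mathrm{Reach}_g(Z)=\mathrm{Reach}_{g'}(Z)$ whenever $i\in Z$.

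We want to favor states that stay reachable when a few packets are forbidden. An *$r$-test* is a list $(Z_1,\dots,Z_t)$ of subsets of $[B]$, each of size at most $r$. It gives a state $q$ the weight

$$w(q)=(1-\kappa)^{|\{u\in[t]\,:\ q\notin\mathrm{Reach}_g(Z_u)\}|}.$$

Let $W_r$ be the minimum of $\sum_{q\in Q}w(q)$ over all $r$-tests. Define $W_r'$ in the same way for $g'$.

> **Algorithm 1: $\mathsf{Select}(g)$**
> 1. Draw $r$ uniformly from $\{0,\dots,J-1\}$.
> 2. Find the lexicographically first $r$-test of total weight $W_r$. Let $w$ be its weight function.
> 3. Draw $q\in Q$ with probability $w(q)/W_r$.
> 4. If $q\in\mathrm{Reach}_g(\varnothing)$, return a set $H$ with $|H|\le m$ and $g(H)=q$. Otherwise return $H=\varnothing$.

The analysis rests on two facts. The total weight cannot fall far as $r$ grows. And if it falls only slightly from $r$ to $r+1$, the minimizers for $g$ and $g'$ nearly agree.

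**Lemma 1.** For $0\le r\le J$, we have $1/2\le W_r\le2^S$.

*Proof.* The upper bound holds because every weight is at most 1.

For the lower bound, fix an $r$-test. Form $V\subseteq[t]$ by including each index independently with probability $\kappa$. Then
$$w(q)=\Pr\big[q\in\mathrm{Reach}_g(Z_u)\text{ for all }u\in V\big].$$
So the total weight is the expected number of states that lie in all of these sets.

Since $\mathbb E|V|=\theta$, Markov's inequality gives $|V|\le2\theta$ with probability at least $1/2$. In that case $H=\bigcup_{u\in V}Z_u$ has size at most $2\theta J=m$, and $g(H)$ is such a state. ∎

**Lemma 2.** Suppose $g,g'$ satisfy (2). Let $w$ be the weight function of any $r$-test for $g$, and $w'$ that of any $r$-test for $g'$. Then

$$\max\{W_{r+1},W'_{r+1}\}\le e^{1/(8n^2)}\sum_{q}\sqrt{w(q)w'(q)}.$$

*Proof.* Let the tests be $(Z_u)$ and $(Z'_u)$. Independently for each $u$, let $\bar Z_u$ be $Z_u\cup\{i\}$ or $Z'_u\cup\{i\}$, each with probability $1/2$. This is a random $(r+1)$-test. All its sets contain $i$, so it has the same weight function $\bar w$ for $g$ and for $g'$.

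Fix $q$, and let $y_u,y'_u\in\{1,1-\kappa\}$ be the factors that index $u$ contributes to $w(q)$ and $w'(q)$. Adding $i$ to a set can only shrink its reachable set. Hence the expected factor that $u$ contributes to $\bar w(q)$ is at most

$$\frac{y_u+y'_u}{2}\le\frac{1-\kappa/2}{\sqrt{1-\kappa}}\sqrt{y_uy'_u}\le e^{\kappa^2/4}\sqrt{y_uy'_u}.$$

The last step uses
$$\frac{(1-\kappa/2)^2}{1-\kappa}=1+\frac{\kappa^2}{4(1-\kappa)}\le1+\frac{\kappa^2}{2}.$$

By independence, $\mathbb E\,\bar w(q)\le e^{t\kappa^2/4}\sqrt{w(q)w'(q)}$, and $t\kappa^2/4=1/(8n^2)$. Sum over $q$. Some outcome of the random test has total weight at most the expectation, and that total bounds both $W_{r+1}$ and $W'_{r+1}$. ∎

**Lemma 3 (Stable selection).** $\mathsf{Select}$ always returns at most $m$ indices. If $g,g'$ satisfy (2), then the laws of $g(\mathsf{Select}(g))$ and $g'(\mathsf{Select}(g'))$ are within total variation distance $1/n$.

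*Proof.* The first claim is immediate. Let $P_r,P'_r$ be the distributions in step 3. Lemma 2 gives

$$\sum_q\sqrt{P_r(q)P'_r(q)}\ge e^{-1/(8n^2)}\sqrt{\frac{W_{r+1}W'_{r+1}}{W_rW'_r}}.$$

By (1),

$$\mathrm{TV}(P_r,P'_r)^2\le\frac1{4n^2}+\ln\frac{W_r}{W_{r+1}}+\ln\frac{W'_r}{W'_{r+1}}.$$

Average over $r=0,\dots,J-1$. The logarithms telescope, so by Lemma 1 the average is at most

$$\frac1{4n^2}+\frac{2(S+1)}{J}=\frac1{2n^2}.$$

By convexity and Cauchy–Schwarz, the states drawn in step 3 have laws within distance $1/(\sqrt2\,n)$.

A state outside $\mathrm{Reach}_g(\varnothing)$ lies outside all $t$ reachable sets, so its weight is at most $(1-\kappa)^t\le e^{-\theta}$. Since $W_r\ge1/2$, step 3 draws such a state with probability at most $2\cdot2^Se^{-\theta}\le1/(8n)$. The same holds for $g'$. The final distance is therefore at most $(1/\sqrt2+1/4)/n<1/n$. ∎

### 4.2 The Summary on Neighboring Streams

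Fix a number of levels $D\ge1$, and set

$$B=\lceil(T+1)^{1/D}\rceil,\qquad s=1+\lceil n\ln(nT)\rceil,\qquad R=sm^D.$$

Algorithm 2 keeps a state $q$ of $\mathcal A$ and $D$ buffers, initially empty. Packet boundaries are random so that deleting an update is unlikely to shift later packets.

> **Algorithm 2: $\mathsf{Delay}(X)$**
> 1. Set $q$ to the initial state and open an empty packet.
> 2. Append each arriving update to the open packet, and toss a coin with heads probability $1/n$. On heads, or if the packet has size $s$, call $\mathsf{Push}(1,\text{packet})$ and open a new packet.
> 3. At the end of the stream, push the open packet to level 1. Then push empty packets until level 1 has received exactly $B^D$ packets.
> 4. Return $q$.
>
> **$\mathsf{Push}(\ell,p)$**
> 1. If $\ell=D+1$, discard $p$ and return.
> 2. Append $p$ to buffer $\ell$. If the buffer has fewer than $B$ packets, return.
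> 3. Define $g$ from $q$ and buffer $\ell$. Set $H\gets\mathsf{Select}(g)$ and $q\gets g(H)$.
> 4. Concatenate the packets in $H$ into one packet $p'$. Empty the buffer and call $\mathsf{Push}(\ell+1,p')$.

We call steps 3 and 4 of $\mathsf{Push}$ a *flush*. The stream itself produces at most $T+1\le B^D$ packets, so the padding is well defined.

**Lemma 4.** Algorithm 2 always returns the state of $\mathcal A$ on some $R$-trim of $X$. For neighbors $X,X'$, the laws of the returned states are within total variation distance $(D+2)/n$.

*Proof.* By induction, level $\ell$ receives exactly $B^{D-\ell+1}$ packets, each with at most $sm^{\ell-1}$ updates. So all buffers end empty, and exactly one packet is discarded, of size at most $R$. Every other update is fed to $\mathcal A$ exactly once. This proves the first claim.

For the second claim, let $X'$ be $X$ with an update $x$ deleted. Give the common updates the same coins in both runs. Consider two bad events:

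- The coin of $x$ is heads. This has probability $1/n$.
- Some $s-1$ consecutive updates of $X$ all get tails. This has probability at most $Te^{-(s-1)/n}\le1/n$.

If neither occurs, no packet reaches size $s$ in either run. The two sequences of level-1 packets are then identical, except that one packet also contains $x$.

Flushes are triggered by packet counts alone, so they occur in the same order in both runs. We couple them to maintain the following invariant: *the two states $q$ are equal, and corresponding packets are identical with at most one exception.*

If a flush does not involve the exceptional packet, its inputs are identical, and we use the same randomness in both runs. If it does, the two functions $g,g'$ satisfy (2). By Lemma 3, we can couple the flushes so that the new states agree with probability at least $1-1/n$. The outgoing packet may differ arbitrarily between the runs, and it becomes the new exception.

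The exception moves up one level each time, so it takes part in $D$ flushes. The final states therefore agree with probability at least $1-(D+2)/n$. ∎

### 4.3 Privacy

Let $0<\varepsilon\le1$ and $0<\beta<1$. Let $h$ be the least odd integer above $8\ln(2d)$, and set

$$K=4\big(hS+\lceil\log(1/\beta)\rceil\big),\qquad n=\lceil3K(D+2)/\varepsilon\rceil.$$

We release a tuple $\mathbf p=(p_1,\dots,p_h)\in Q^h$, which answers query $j$ by

$$\hat a_j(\mathbf p)=\operatorname{median}\{a(p_1,j),\dots,a(p_h,j)\}.$$

Given states $q_1,\dots,q_K$, define

$$\mathrm{score}(\mathbf p)=\min_{j\in[d]}\ \min\Big\{\big|\{i:a(q_i,j)\le\hat a_j(\mathbf p)\}\big|,\ \big|\{i:a(q_i,j)\ge\hat a_j(\mathbf p)\}\big|\Big\}.$$

> **Algorithm 3: the private wrapper**
> 1. In one pass, run $K$ independent copies of $\mathsf{Delay}(X)$, obtaining $q_1,\dots,q_K$.
> 2. Release $\mathbf p\in Q^h$ with probability proportional to $2^{\mathrm{score}(\mathbf p)}$.

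**Theorem 1.** For every summary $\mathcal A$, Algorithm 3 is $\varepsilon$-DP on streams of length at most $T$.

*Proof.* Fix neighbors $X,X'$, and let $P,P'$ be the laws of $\mathsf{Delay}$ on them. By Lemma 4, $\mathrm{TV}(P,P')\le\eta:=\varepsilon/(3K)$.

Fix an output $\mathbf p$. Changing one $q_i$ changes every score by at most 1. It therefore changes the conditional probability of $\mathbf p$ by a factor of at most 4.

Replace the laws of $q_1,\dots,q_K$ from $P$ to $P'$, one at a time. At step $i$, let $\psi(q)$ be the probability of releasing $\mathbf p$ given $q_i=q$, averaged over the other, independent, copies. Then $\max\psi\le4\min\psi$, so

$$\mathbb E_P\psi-\mathbb E_{P'}\psi\le\eta(\max\psi-\min\psi)\le3\eta\,\mathbb E_{P'}\psi.$$

Over all $K$ steps, the ratio of probabilities is at most $(1+3\eta)^K\le e^\varepsilon$. The argument is symmetric in $X$ and $X'$. ∎

The proof makes no assumption about the accuracy of $\mathcal A$.

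### 4.4 Performance and Utility

**Theorem 2.** Let $\mathcal A$ be a summary with $S$ bits and $d$ queries. Let $0<\varepsilon\le1$, $\Lambda=(S+\log(Td/\beta))/\varepsilon$ and $1\le D\le\log T$. On every stream $X$ of length at most $T$, Algorithm 3 satisfies the following.

1. With probability at least $1-\beta$, we have $\hat a_j(\mathbf p)\in I_j^R(X)$ for all $j\in[d]$, where $R=\Lambda^{O(D)}$.
2. It uses $T^{1/D}\Lambda^{O(D)}$ words of memory and $2^{\Lambda^{O(1)}}$ expected time.

The implied constants are absolute. If $\Lambda\le T$, then taking $D=\lceil\sqrt{\log T/\log\Lambda}\,\rceil$ bounds both $R$ and the number of words by $2^{O(\sqrt{\log T\log\Lambda})}$.

*Proof.* *Utility.* Condition on $q_1,\dots,q_K$. For query $j$, let $\mathrm{lo}_j$ and $\mathrm{hi}_j$ be the $(K/4)$-th smallest and $(K/4)$-th largest of the values $a(q_i,j)$.

Draw $h$ of the states uniformly with replacement. Each draw has an answer strictly below $\mathrm{lo}_j$ with probability less than $1/4$. By Hoeffding's inequality, their median is below $\mathrm{lo}_j$ with probability at most $e^{-h/8}$. The same bound holds for exceeding $\mathrm{hi}_j$.

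Since $2de^{-h/8}<1$, some tuple has its median in $[\mathrm{lo}_j,\mathrm{hi}_j]$ for every $j$. That tuple has score at least $K/4$. The probability of releasing a tuple of score zero is thus at most $2^{hS-K/4}\le\beta$.

If the score is positive, each $\hat a_j(\mathbf p)$ lies between two of the values $a(q_i,j)$. By Lemma 4, these are answers on $R$-trims of $X$.

*Resources.* We have $\Lambda\ge2$, and each of $S$, $D$, $1/\varepsilon$, $\log T$, $\log d$ and $\log(1/\beta)$ is at most $\Lambda$. Hence $h,K,n,\theta,J,m,t,s$ are all $\Lambda^{O(1)}$, and $R=sm^D=\Lambda^{O(D)}$.

Each copy stores a state, an open packet, counters, and buffers with at most $\sum_{\ell\le D}Bsm^{\ell-1}$ updates. Since $B=O(T^{1/D})$, all copies together use $T^{1/D}\Lambda^{O(D)}$ words.

$\mathsf{Select}$ is implemented by enumeration. A test takes $O(tJ\log B)$ bits to describe. Membership in a reachable set is decided by trying all $H$ of size at most $m$. After multiplication by $t^t$, the weights are integers with $O(t\log t)$ bits.

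To sample exactly, we sum the weights, draw a uniform integer up to that sum by rejection, and enumerate again. Step 2 of Algorithm 3 is implemented in the same way. Each of these computations takes $\Lambda^{O(1)}$ bits and $2^{\Lambda^{O(1)}}$ expected time. There are $O(KB^D)\le2^{O(\Lambda)}$ flushes in total.

The final claim follows by substituting the stated value of $D$. ∎

The intervals $I_j^R(X)$ carry over any error envelope that holds for all arrival orders.

**Corollary 1.** The following hold on the success event of Theorem 2.

(a) Suppose each $f_j$ is order-invariant and changes by at most 1 between neighbors. Suppose that, for some $C\ge1$,
$$f_j(Y)/C-\alpha\le a_j(Y)\le Cf_j(Y)+\alpha$$
for all $j$ and all streams $Y$. Then, for all $j$,
$$\big(f_j(X)-R\big)/C-\alpha\ \le\ \hat a_j\ \le\ C\big(f_j(X)+R\big)+\alpha.$$

(b) Suppose the queries are the items $x\in\mathcal U$, and $f_x$ is the frequency of $x$. Suppose that
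$$-\gamma_2(|Y|)\le a_x(Y)-f_x(Y)\le\gamma_1(|Y|)$$
for all $x$ and $Y$, with $\gamma_1,\gamma_2$ non-decreasing. Then, for all $x$,
$$-\gamma_2(|X|)-R\ \le\ \hat a_x-f_x(X)\ \le\ \gamma_1(|X|).$$
If $\mathcal A$ answers 0 for items it has not seen, the release answers 0 for every item absent from $X$.

*Proof.* Let $Y$ be an $R$-trim of $X$. In (a), $|f_j(Y)-f_j(X)|\le R$. In (b), $|Y|\le|X|$ and $f_x(X)-R\le f_x(Y)\le f_x(X)$, and an item absent from $X$ is absent from $Y$. Apply these facts to the two trims that define each interval. ∎

Part (b) covers every deterministic counter algorithm with such an envelope, whatever its eviction and tie-breaking rules. Part (a) does not need a bound on how many of the $d$ statistics one update affects.

Some polynomial dependence of $R$ on $S$ and $1/\varepsilon$ is unavoidable, by a standard packing argument.

**Proposition 1.** For every $S$ there is a one-query summary with $S$ bits for which the following holds. If an $\varepsilon$-DP mechanism returns a value in $I_1^R(X)$ with probability at least $1/2$ on every $X$, and $R<T$, then $R+1\ge(S-1)\ln2/\varepsilon$.

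*Proof.* Let the summary store and report the maximum of a stream of $S$-bit integers. On $R+1$ copies of $v$, the mechanism must output $v$ with probability at least $1/2$. By group privacy, it outputs $v$ on the empty stream with probability at least $e^{-\varepsilon(R+1)}/2$. Summing over the $2^S$ values of $v$ gives the bound. ∎

## 5 Reordering Is Necessary

One might hope to replace trims by subsequences, which would extend Theorem 2 to problems that depend on order. This is impossible.

**Theorem 3.** There is a constant $c>0$ such that, for infinitely many $T$, some summary with $O(\log T)$ bits and a single $\{0,1\}$-valued query has the following property. For every one-pass $(1,0.1)$-DP algorithm $\mathcal M$ with at most $T^c$ bits of memory, there is a stream of length at most $T$ on which:

- the summary gives the same answer on every subsequence that omits at most $T^c$ updates, and
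- $\mathcal M$ returns that answer with probability less than $0.9$.

The hard summary follows a path through a sequence of tables. In some inputs, one hidden step decides the answer. A private algorithm must treat that step differently from the others, but it cannot find the step in small memory.

### 5.1 Encoded Tables

Let the *names* be $0,\dots,N-1$. An *address* is a pair (name, bit), and a *table* $z$ assigns a name $z_v$ to each address $v$.

To encode $z$, choose independent uniform pointers $G_v\in[L]$. Then choose an array $F$ of names, indexed by (address, pointer), uniformly subject to $F(v,G_v)=z_v$ for all $v$. The encoding lists all of $G$ and then all of $F$.

A reader can recover one chosen entry of $z$ by remembering its pointer. The next lemma says that a small-memory reader can do little more.

**Lemma 5.** Suppose $\sqrt L\ge2N^2$. Consider an algorithm with $P$ bits of memory, fixed coins and a fixed starting state. There is a randomized procedure that, for every table $z$, reads at most $k=2P+2$ entries of $z$ and samples the algorithm's memory after the encoding of $z$, to within total variation distance
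$$\xi=1/L+(2N^2/\sqrt L)^{1/2}.$$

The proof is in Appendix B.

### 5.2 Proof of Theorem 3

Fix a large integer $P$, and set

$$k=2P+2,\qquad\rho=100k(P+1),\qquad N_0=200k^2(\rho+2),\qquad N=2(P+2)N_0.$$

Choose $L=P^{O(1)}$ large enough that $(\rho+2)\xi\le0.01$.

**The summary.** The stream has rounds $r=0,\dots,\rho+1$. Round $r$ consists of an optional single update $\mathrm{flag}(r)$, followed by the encoding of a table $z_r$. Each entry of the encoding is an update that carries its round and its index, and is repeated $P+1$ times.

The summary stores a round, a name $u$, a bit $b$ and a pointer. It starts in round 0 with $u=b=0$, and it ignores updates from other rounds. A flag sets $b=1$. The summary records the pointer for address $(u,b)$. On seeing the matching entry of $F$, it sets $u$ to that entry, resets $b$ and the pointer, and enters the next round. Its answer is 1 if $u=1$, and 0 otherwise.

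These streams have length at most some $T$ with $P\le T\le P^{O(1)}$, and the summary has $O(\log T)$ bits. Choose $c$ so that $T^c\le P$.

**The distributions.** Draw $x\in\{0,1\}^\rho$ uniformly, and include $\mathrm{flag}(r)$ exactly when $1\le r\le\rho$ and $x_r=1$.

A *color* is a pair $(e,y)\in\{0,\dots,P+1\}\times\{0,1\}$. In each round, an independent random bijection identifies the names with pairs (color, tag), where tags lie in $[N_0]$.

Fix a bit $y_0$ and a special round $\tau\in[\rho]\cup\{\bot\}$. For $r\le\rho$, the entry $z_r(u,b)$ is a name of round $r+1$ with a fresh uniform tag. Its color is determined as follows, where $(e,y)$ is the color of $u$.

| Case | New color |
|---|---|
| $r=0$ | $(0,y_0)$ |
| $r\ge1$ and $b=x_r$ | $(e,y)$ |
| $r\ge1$, $b\ne x_r$ and $r\ne\tau$ | $(\min\{e+1,P+1\},\,y)$ |
| $r\ge1$, $b\ne x_r$ and $r=\tau$ | $(e,\,1-y)$ |

The last table $z_{\rho+1}(u,b)$ equals $y$ if $e\le P$, and 0 otherwise. Let $\mathcal D(y_0)$ be the distribution with $\tau=\bot$, and let $\mathcal D^*(y_0)$ be the distribution with $\tau$ uniform in $[\rho]$.

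Deleting at most $P$ updates preserves a copy of every table entry and removes at most $P$ flags. So on a stream from $\mathcal D(y_0)$, every such subsequence has answer $y_0$. Suppose, for a contradiction, that $\mathcal M$ returns $y_0$ with probability at least $0.9$ on all these streams.

**$\mathcal M$ cannot distinguish $\mathcal D(y_0)$ from $\mathcal D^*(y_0)$.** Fix the coins of $\mathcal M$ and apply Lemma 5 in every round. Up to distance $0.01$, this replaces $\mathcal M$ by a simulator that knows $x$ and reads at most $k$ entries of each table, in order.

Now consider an ideal experiment. In each round before the last, the simulator's queries return distinct uniformly random names, whose colors follow the table above. A queried name that was not returned in the previous round receives a fresh uniform color.

Sample the real bijections lazily. The real and ideal experiments can be coupled to agree until two of the at most $2k$ (color, tag) pairs drawn for one round coincide. This has probability at most $(\rho+2)\cdot2k^2/N_0=0.01$.

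In the ideal experiment, everything the simulator sees before the last table is independent of $\tau$. Each of its at most $k$ final queries ends a unique path of earlier queries. Say that a path *deviates* in round $r\in[\rho]$ if it uses a bit $b\ne x_r$ there.

A path with at least $P+2$ deviations returns 0 under both distributions. A path that does not deviate in round $\tau$ returns the same value under both. So the two ideal experiments differ with probability at most $k(P+1)/\rho=0.01$.

Adding up these errors and averaging over the coins, the outputs of $\mathcal M$ on $\mathcal D(y_0)$ and $\mathcal D^*(y_0)$ are within distance $0.05$.

**$\mathcal D^*(0)$ and $\mathcal D^*(1)$ are neighbors.** Take a stream from $\mathcal D^*(0)$, and insert or delete $\mathrm{flag}(\tau)$ while leaving the tables unchanged. This complements $x_\tau$.

Relabel the colors in all rounds up to and including $\tau$ by complementing $y$. The bijections remain uniform, and the tables now follow the rules for the new $x$ with $y_0=1$. Hence the new stream is distributed as $\mathcal D^*(1)$.

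So $\mathcal M$ outputs 1 with probability at least $0.85$ on $\mathcal D^*(1)$, and at most $0.15$ on $\mathcal D^*(0)$. Privacy then requires $0.85\le0.15\exp(1)+0.1$, which is false. ∎

## 6 Conclusion

Deterministic summaries need no stability of their own to be released privately. When the problem permits reordering, a hierarchy of delay buffers supplies the stability, at subpolynomial cost for small summaries. When reordering is forbidden, the same guarantee can require polynomial cost.

Two questions remain open. The first is whether memory and $R$ can both be polynomial in $\Lambda$. Our packets grow by a factor of $m$ per level, which causes the bound $2^{O(\sqrt{\log T\log\Lambda})}$.

The second concerns randomized summaries. Theorem 1 holds for each fixed choice of their coins. However, our reordering depends on the summary's state, so an accuracy guarantee for obliviously chosen streams does not transfer.

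## Appendix A: Related Work

**The wrapper.** Comparing neighboring datasets through a sequence of deletion budgets is the idea behind the shifted inverse mechanism [10] and the black-box evaluation of Linder et al. [9]. Those works order real-valued outputs. Lemma 3 must instead select an unstructured state exactly, and it does so with multiplicative weights in the style of [11].

The buffer hierarchy follows the pattern of Bentley and Saxe [12], although what moves up our levels is unprocessed input. The last step combines sample-and-aggregate [13], the exponential mechanism [14] and the small-database argument of [15]. Unlike in sample-and-aggregate, each of our copies processes all but $R$ updates. Converting distributional stability into privacy is also a known theme; see [16].

**The lower bound.** Dinur et al. [17] separate private from non-private memory under cryptographic assumptions. Epasto et al. [18] prove unconditional separations for user-level privacy under continual release. Theorem 3 is unconditional and concerns event-level privacy with a single release, but its summary is artificial. Lemma 5 is a one-way form of index-gadget lifting [19], and its partition argument is the one used there and in presampling [20].

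## Appendix B: Deferred Proof for Section 5

*Proof of Lemma 5.* There are $2N$ addresses. Partition the pointer vectors $G\in[L]^{2N}$ into at most $2^P$ classes, according to the memory state after reading $G$.

We refine each class. While its remainder $\mathcal G$ has more than $L^{2N-k/2}$ elements, choose an inclusion-maximal set $I$ of addresses such that some assignment to $I$ is shared by at least an $L^{-|I|/2}$ fraction of $\mathcal G$. Such a set exists because the empty set qualifies. Split off the vectors with that assignment as a *part*.

The parts have two properties:

- A part has at most $L^{2N-|I|}$ elements, so $|\mathcal G|\le L^{2N-|I|/2}$. Hence $|I|<k$.
- By maximality, for every set $I'$ disjoint from $I$, each assignment to $I'$ has probability at most $L^{-|I'|/2}$ within the part.

The vectors left over from all classes have total probability at most $2^PL^{-k/2}\le1/L$. None of this depends on $z$.

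The procedure draws $G$ and finds its part, behaving arbitrarily on leftover vectors. It reads $z$ on $I$, draws $F$ uniformly subject only to $F(v,G_v)=z_v$ for $v\in I$, and runs the algorithm on $(G,F)$.

Condition on a part. The memory after $G$ is then fixed, so it suffices to compare the real and simulated laws of $F$. The density of the real law with respect to the simulated law is

$$\phi(F)=\mathbb E_G\prod_{v\notin I}N\cdot\mathbf 1[F(v,G_v)=z_v].$$

Let $G,G'$ be independent and uniform in the part. Under the simulated law,

$$\mathbb E\,\phi^2=\mathbb E\,N^{|\{v\notin I:\,G_v=G'_v\}|}=\sum_{I':\,I'\cap I=\varnothing}(N-1)^{|I'|}\Pr[G_{I'}=G'_{I'}]\le\Big(1+\frac N{\sqrt L}\Big)^{2N}.$$

Put $\zeta=2N^2/\sqrt L\le1$. Then $\mathbb E\,\phi^2-1\le e^\zeta-1\le2\zeta$. By Cauchy–Schwarz, the two laws of $F$ are within distance $\tfrac12\sqrt{2\zeta}\le\sqrt\zeta$. Adding the leftover probability $1/L$ gives $\xi$. ∎
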